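# The sign of the curvature of control-affine systems of hyperbolic type on closed 3-manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-input control-affine systems on closed 3-manifolds that satisfy the two regularity assumptions of Schmoderer and Respondek and whose discrete invariant is $\varepsilon=+1$. The control vector field of such a system is Anosov. We prove that, if the control curvature $\kappa$ does not change sign, then this Anosov flow is $\mathbb R$-covered. Either $\kappa\equiv0$, the system is locally trivialisable, and the flow is orbit equivalent to a suspension, or the flow is skew and the sign of $\kappa$ gives the direction of the skew. In particular, on a torus bundle, such a system is locally trivialisable unless its curvature takes both signs. Conversely, every skew Anosov flow with orientable invariant bundles is realised, up to orbit equivalence, by a system with $\kappa>0$ and by a system with $\kappa<0$.

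## 1. Introduction

Let $\mathcal M$ be a closed connected 3-manifold, and let
$$\Sigma:\ \dot\xi=f(\xi)+g(\xi)u,\qquad \xi\in\mathcal M,\quad u\in\mathbb R,$$
be a $C^\infty$ control-affine system. We always assume that, at every point,

- **(A1)** $f\wedge g\wedge[g,f]\neq0$,
- **(A2)** $g\wedge[g,f]\wedge[g,[g,f]]\neq0$.

Schmoderer and Respondek [19] attach to $\Sigma$ a sign $\varepsilon$, the control curvature $\kappa$ of [1], and a centro-affine curvature $\nu$. The system is *flat* if $\kappa\equiv0$. It is *locally trivialisable* if, around each point, it is feedback equivalent to a system $\dot x=F(w)$, $\dot w=u$. Serres [20] discovered that, locally, the first property is strictly weaker than the second.

The results of [19] on triviality are local, but the invariants are defined on all of $\mathcal M$. This suggests two questions. *Can a trivial system be bent so that its curvature takes one sign only? Which systems on closed manifolds have curvature of one sign?* We treat them for the following class.

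**Definition 1 (Hyperbolic type).** We say that $\Sigma$ is *of hyperbolic type* if $\varepsilon=+1$. Its *control flow* is the flow of $g$. Its curvature is *one-signed* if $\kappa\ge0$ everywhere or $\kappa\le0$ everywhere.

Feedback changes the control flow only by a time change or a time reversal. The basic example is
$$(T):\quad \dot y=e^{w},\qquad \dot z=e^{-w},\qquad \dot w=u .$$
Let $(y,z)$ be eigencoordinates of a matrix in $SL_2(\mathbb Z)$ with eigenvalues $e^{\pm P}$, $P\neq0$. Then $(T)$ is invariant under the lattice $\mathbb Z^2$ and under $(y,z,w)\mapsto(e^Py,e^{-P}z,w+P)$. It therefore descends to a torus bundle, where its control flow is a suspension Anosov flow.

The control flow of every system of hyperbolic type is Anosov. Our main results, Theorems 1 and 2, match the sign of $\kappa$ with the Barbot–Fenley classification of these flows, as shown in Table 1.

| Control flow | One-signed curvatures that occur in its orbit equivalence class |
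|---|---|
| Product (suspension) | Only $\kappa\equiv0$, and then $\Sigma$ is locally trivialisable |
| Skew | Both $\kappa>0$ and $\kappa<0$, but never $\kappa\equiv0$ |
| Not $\mathbb R$-covered | None |

*Table 1. Systems of hyperbolic type on closed 3-manifolds.*

Systems with $\varepsilon=-1$ are Bryant's generalised Finsler structures; see [7] and the recent paper [11]. For $\varepsilon=+1$, the canonical pair defines what Hozoori [16] calls a strongly adapted bi-contact structure, and the correspondence between these structures and Anosov flows is his theorem. Marty [17] proved that skew flows are orbit equivalent to Reeb flows, and we use that result.

If $\kappa>0$ everywhere, the canonical drift is itself an Anosov Reeb field. The relation between such fields and skew flows has been studied by Barthelmé [4] (see in particular Conjecture 4.18 there) and by Bowden and Massoni [6]. The strictly positive case is thus close to their work. To our knowledge, the results on negative curvature, on non-strict inequalities, and on the rigidity of trivial systems are new. In those cases the drift need not be Anosov.

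### 1.1. Outline of the paper

In Section 2, we view a system of hyperbolic type as a Lorentz–Finsler metric on the orbit space of its control flow. In Section 3, we derive the restrictions imposed by a one-signed curvature. In Section 4, we construct systems with curvature of a prescribed sign. An analytic lemma needed for that construction is proved in Appendix A.

### 1.2. Preliminaries

**Canonical pairs.** We take the following from [19, Section 3]. Write
$$[f,[f,g]]=k_1g+k_2[g,f]+k_3[g,[g,f]],\qquad [g,[g,f]]=\lambda_1f+\lambda_2g+\lambda_3[g,f].$$
Then $\varepsilon=\operatorname{sgn}\lambda_1$. The pair $(f,g)$ is *semi-canonical* if $k_3=0$, and in that case
$$\mathrm L_f\lambda_1=-k_2\lambda_1,\qquad \kappa=k_1+\tfrac12\mathrm L_fk_2+\tfrac14k_2^2. \tag{1}$$
A global feedback produces a *canonical* pair. With $h=[g,f]$, it satisfies
$$[f,h]=-\kappa g,\qquad [g,h]=\varepsilon f+\mu g+\nu h, \tag{2}$$
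$$\mu=\mathrm L_f\nu,\qquad \mathrm L_f^2\nu-\kappa\nu+\mathrm L_g\kappa=0. \tag{3}$$
By [19, Theorem 3], $\Sigma$ is locally trivialisable if and only if $\kappa=\mathrm L_f\nu=\mathrm L_h\nu=0$.

**Anosov flows.** A nowhere vanishing field $X$ on $\mathcal M$ is Anosov if and only if $T\mathcal M/\mathbb RX$ splits into continuous invariant line bundles $E^u$ and $E^s$, exponentially expanded and contracted, respectively [8]. Time changes preserve this property. By structural stability, the fields in a $C^1$-continuous path of Anosov fields are all orbit equivalent [12].

We assume that $E^u$ and $E^s$ are oriented, and we use the following facts; see also [5].

**(F1)** [3, 9] The space $\mathcal X$ of orbits in the universal cover $\widetilde{\mathcal M}$ is a smooth plane, and $\pi:\widetilde{\mathcal M}\to\mathcal X$ is a principal $\mathbb R$-bundle. The bundles $E^u,E^s$ project to two transverse oriented foliations of $\mathcal X$, which are $C^1$ by [12, Corollary 9.4.11]. If a deck transformation $\gamma\ne1$ fixes $x\in\mathcal X$, then it contracts one leaf through $x$ and expands the other.

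**(F2)** [3, 9] The flow is *$\mathbb R$-covered* if the leaf spaces of these foliations are lines. In that case $\mathcal X$ is homeomorphic, with its foliations, either to $\mathbb R^2$ or to a diagonal strip in $\mathbb R^2$, foliated by horizontal and vertical lines. The flow is then called *product* or *skew*, respectively.

Product flows are those orbit equivalent to the suspension of a hyperbolic toral automorphism. Their deck group is $\Lambda\rtimes\mathbb Z$, where $\Lambda\cong\mathbb Z^2$ acts on the model $\mathbb R^2$ as a lattice of translations. Every Anosov flow on a torus bundle over the circle is product [18].

On any trivially foliated region, we use $C^1$ coordinates $(y,z)$ whose coordinate lines are the leaves and which increase along the oriented leaves. A *rectangle* is a compact coordinate rectangle. A *lozenge* is a region $L\cong(0,1)^2$ whose closure in $\mathcal X$ is $[0,1]^2$ with two opposite vertices removed. The two remaining vertices are its *corners*.

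We call $L$ *timelike* if its corners are $(0,0)$ and $(1,1)$, and *spacelike* otherwise. It is *periodic* if some deck transformation $\gamma\neq1$ preserves it and fixes its corners.

**(F3)** A skew flow has periodic lozenges, and all its lozenges are of the same kind [9]. A flow that is not $\mathbb R$-covered has two periodic lozenges sharing a side [10]. They lie in adjacent quadrants at a common corner, so one is timelike and the other is spacelike.

**(F4)** [17, Theorem A] Every skew flow is orbit equivalent to an Anosov flow that is the Reeb flow of a smooth contact form.

## 2. Control-affine systems on closed 3-manifolds

In Sections 2 and 3, the pair $(f,g)$ is canonical. We denote by $\varphi_t$ and $\psi_w$ the flows of $f$ and $g$, on $\mathcal M$ or on $\widetilde{\mathcal M}$.

### 2.1. Flat systems and the control flow

The difference between flat and trivial systems disappears on a closed manifold. The argument is the one used by Akbar-Zadeh [2] for Finsler metrics.

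**Proposition 1 (Closed flat systems).** *On a closed manifold, and for either value of $\varepsilon$, a flat system is locally trivialisable.*

*Proof.* A bounded function that is affine along the orbits of $f$ is constant along them. By (3), $\mathrm L_f^2\nu=0$, hence $\mathrm L_f\nu=0$. It follows that $\mathrm L_f\mathrm L_g\nu=-\mathrm L_h\nu$ and, since $[f,h]=0$, that $\mathrm L_f\mathrm L_h\nu=0$. The same observation applied to $\mathrm L_g\nu$ gives $\mathrm L_h\nu=0$. ∎

From now on, $\varepsilon=+1$. The next statement is contained in [16]. We prove it because we need the formulas.

**Proposition 2 (The control flow).** *The field $g$ is Anosov. There are a constant $N>1$ and continuous functions $r^u,r^s:\mathcal M\to[1/N,N]$ such that $E^u$ and $E^s$ are spanned by $e^u=f-r^uh$ and $e^s=f+r^sh$.*

*Proof.* By (2), a vector $af+bh$, taken modulo $g$ and transported by $\psi_w$, satisfies
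$$a'=-b,\qquad b'=-a-\nu b. \tag{4}$$
For $r=-b/a$, this gives $a'=ra$ and $r'=1-\nu r-r^2$. Put $N=\max|\nu|+2$. The cone $1/N\le r\le N$ is strictly invariant in forward time, and the cone $-N\le r\le-1/N$ is strictly invariant in backward time. In each of them, $|a|$ grows at rate at least $1/N$ in the corresponding time direction. The cone criterion gives the result. ∎

We orient $E^u$ and $E^s$ by $e^u$ and $e^s$.

### 2.2. Trajectories in the orbit space

A tangent vector to $\mathcal X$ is *timelike* if it lies in the open quadrant spanned by the two oriented foliations. By Proposition 2, $\pi_*f$ is timelike, whereas $\pi_*h$ has non-zero components of opposite signs. A timelike vector $a\,\pi_*f+b\,\pi_*h$ satisfies $a>0$ and $|b|<Na$.

Fix $p\in\pi^{-1}(x)$ and put $F(w)=\pi_*f(\psi_wp)$, so that $F'(w)=\pi_*h(\psi_wp)$. Write a timelike vector at $x$ as
$$v=a(w)F(w)+b(w)F'(w).$$
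Then $(a,b)$ solves (4), and $a\to+\infty$ as $w\to\pm\infty$. At a critical point of $a$, we have $b=0$ and $a''=a>0$. Hence there is exactly one critical point. We set $|v|=\min a$, so that
$$|v|\le a(w),\quad\text{with equality if and only if } b(w)=0. \tag{5}$$
In particular, the curve $F$ meets every timelike ray exactly once, and it turns monotonically.

A *timelike curve* $c$ is a piecewise $C^1$ curve whose one-sided velocities are all timelike. Its *length* is $\ell(c)=\int|\dot c|$. This is the time needed to follow $c$ with velocities of the form $F(w)$. An *extremal* is a curve $t\mapsto\pi\varphi_tp$, and its length equals its duration.

Each leaf separates $\mathcal X$, and timelike curves cross it in one direction only. Therefore *a timelike curve with endpoints in a rectangle stays in that rectangle*.

**Lemma 1.** *Let $Q$ be a rectangle, and put $\tau=y+z$.*

*(i) There is a constant $C$ such that every timelike curve in $Q$ from $x$ to $x'$ has length at most $C(\tau(x')-\tau(x))$.*

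*(ii) For $T>0$, the set of $p\in\widetilde{\mathcal M}$ such that $\pi\varphi_tp\in Q$ for all $t\in[0,T]$ is compact.*

*Proof.* Consider $m=d\tau(\pi_*f)$ on $\pi^{-1}(Q)\cong Q\times\mathbb R$. The coefficients of $f$ in the basis $(e^u,e^s)$ are bounded below by a positive constant. Hyperbolicity therefore gives $m\ge c\,e^{|w|/N}$ for some $c>0$. Hence $c|v|\le d\tau(v)$ for timelike $v$, which proves (i).

Along an orbit segment as in (ii), $m\le(\max_Q\tau-\min_Q\tau)/T$ at some time. This inequality defines a compact set $K$. The set in (ii) is closed and is contained in $\varphi_{[-T,0]}K$. ∎

By (2), the flow $\varphi_t$ preserves $\operatorname{span}\{g,h\}$. A vector of that plane is transported as
$$J'g+Jh,\qquad\text{where } J''=\kappa J. \tag{6}$$
Let $J(t,p)$ be the solution along the orbit of $p$ with $J(0)=0$ and $J'(0)=1$. We call $\delta>0$ *admissible* if $J>0$ on $(0,\delta]\times\mathcal M$. Small values of $\delta$ are admissible by compactness. The system has *no conjugate points* if every $\delta$ is admissible, which is the case when $\kappa\ge0$.

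For fixed $p$, the map $E(t,w)=\pi\varphi_t\psi_wp$ satisfies
$$\partial_tE=\pi_*f,\qquad\partial_wE=J\,\pi_*h. \tag{7}$$

**Lemma 2 (Straightening).** *Let $\delta$ be admissible, and let $c:[0,1]\to\mathcal X$ be timelike. There are $s\in(0,1]$ and an extremal from $c(0)$ to $c(s)$, of duration $t\le\delta$, such that $s=1$ or $t=\delta$. Moreover $t\ge\ell(c|_{[0,s]})$, with equality only if $c|_{[0,s]}$ is a reparametrisation of that extremal.*

*Proof.* Take $p$ over $c(0)$. In a chart centred at $c(0)$, we have $E(t,w)=tG(t,w)$, with $G$ smooth and $G(0,w)=F(w)$. At $s=0$, the equation $\rho\,G(s\rho,w)=c(s)/s$ becomes $\rho F(w)=\dot c(0)$. It has a solution with $\rho>0$ and with invertible Jacobian. The implicit function theorem thus gives a lift $c(s)=E(t(s),w(s))$ for small $s$, with $t=s\rho$.

By (7), $E$ is a local diffeomorphism for $0<t\le\delta$, and along the lift
$$\dot c=\dot t\,\pi_*f+J\dot w\,\pi_*h.$$
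Hence $\dot t>0$ and $J|\dot w|\le N\dot t$. For each $t_0>0$, the function $J$ has a positive lower bound on $[t_0,\delta]\times\mathcal M$. So $w$ has bounded variation there, and the lift continues until $s=1$ or $t=\delta$. Finally, (5) gives $|\dot c|\le\dot t$, with equality only where $\dot w=0$. ∎

## 3. Systems with curvature of one sign

**Theorem 1 (Curvature of one sign).** *Let $\Sigma$ be a system of hyperbolic type on a closed connected 3-manifold, with one-signed curvature. Then its control flow is $\mathbb R$-covered, and exactly one of the following holds.*

*(i) $\kappa\equiv0$, the system is locally trivialisable, and the control flow is product.*

*(ii) $\kappa\ge0$, $\kappa\not\equiv0$, and the control flow is skew with spacelike lozenges.*

*(iii) $\kappa\le0$, $\kappa\not\equiv0$, and the control flow is skew with timelike lozenges.*

The three orbit spaces have the causal structures of the Minkowski plane and of the universal covers of the de Sitter and anti-de Sitter surfaces. No assumption is made on $\nu$. Before the proof, we deduce the answer to our first question.

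**Corollary 1 (Rigidity of trivial systems).** *A system satisfying (A1) and (A2), with one-signed curvature, is locally trivialisable in each of the following cases:*

*(i) it is of hyperbolic type and is defined on a torus bundle over the circle;*

*(ii) it is defined on $\mathbb R^3$ and coincides with $(T)$ outside a compact set.*

*Proof.* Item (i) follows from Theorem 1 and (F2). For (ii), consider the quotient of $(T)$ described in the introduction, with the lattice multiplied by $n$ and the monodromy raised to the power $n$. For large $n$, a ball containing the compact set embeds in this quotient. Transplant the system there and apply (i). ∎

To prove Theorem 1, we show that each sign excludes one kind of lozenge, and then we treat product flows.

### 3.1. Timelike lozenges

**Proposition 3.** *If $\Sigma$ has no conjugate points, then there is no periodic timelike lozenge. In particular, the control flow is $\mathbb R$-covered.*

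*Proof.* Suppose that $L$ is such a lozenge, preserved by $\gamma\neq1$. Define $E$ using a point $p$ over the corner $(0,0)$. We have $\gamma p=\psi_Pp$ for some $P\ne0$, so $E(t,w+P)=\gamma E(t,w)$.

Put $W_t=E(t,\mathbb R)$. By periodicity, the set of $t>0$ with $W_t\subset L$ is open and contains all small $t>0$.

After passing through $x\in L$, and for as long as it remains in $L$, an extremal lies in the rectangle with vertices $x$ and $(1,1)$. By Lemma 1, it leaves $L$ in finite time. Hence there is a first $t_*>0$ with $W_{t_*}\not\subset L$.

Then $W_{t_*}\subset\overline L$. Since $y$ and $z$ increase along extremals, some point of $W_{t_*}$ has $y=1$ or $z=1$. That coordinate therefore attains a maximum along $W_{t_*}$. This is impossible, because the tangent vector $J\,\pi_*h$ is transverse to both foliations.

The last assertion follows from (F3). ∎

### 3.2. Longest loops and spacelike lozenges

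We now maximise length in a free homotopy class, as in the classical construction of closed timelike geodesics [14]. We treat two situations together.

- **(L)** $\Omega$ is a periodic spacelike lozenge, $\gamma\ne1$ fixes its corners, and $\Gamma=\langle\gamma\rangle$.
- **(P)** The control flow is product, $\Omega=\mathcal X$, $\gamma\in\Lambda$, and $\Gamma=\Lambda$.

We require $\gamma$ to be *future-directed*, which means that it strictly increases both $y$ and $z$ on $\Omega$. In case (L), this holds for $\gamma$ or for $\gamma^{-1}$, by (F1). In both cases, $\Gamma$ commutes with $\gamma$ and acts properly discontinuously on $\Omega$.

A *loop* is a timelike curve from some $x\in\Omega$ to $\gamma x$. Loops exist from every $x\in\Omega$. They have the following property.

$(*)$ *For each $\epsilon>0$, there is a rectangle in $\Omega$ that contains a $\Gamma$-translate of every loop of length at least $\epsilon$.*

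In case (P), this follows from cocompactness. In case (L), translate the initial point into
$$K=\{x\in\overline\Omega:\ \tau(x)\le1\le\tau(\gamma x)\}.$$
This set is compact and meets $\partial\Omega$ only at the two corners. As $x$ tends to a corner, so does $\gamma x$, and the lengths of the loops from $x$ tend to zero by Lemma 1(i). This proves $(*)$.

By $(*)$ and Lemma 1, the supremum $T_\gamma$ of the lengths of loops is finite. Put
$$S_\gamma=\{p\in\pi^{-1}(\Omega):\ \varphi_{T_\gamma}p=\gamma p\}.$$

**Lemma 3.** *The set $S_\gamma$ is non-empty and compact modulo $\Gamma$. Every loop of length $T_\gamma$ is, up to parametrisation, the extremal starting from a point of $S_\gamma$.*

*Proof.* Fix an admissible $\delta$. Take a loop longer than $T_\gamma-\delta/2$, and apply Lemma 2 to a subarc of length at most $\delta/2$. The outcome $t=\delta$ would produce a loop longer than $T_\gamma$. Hence the whole subarc can be replaced by an extremal that is at least as long and has duration less than $\delta$.

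Choose $n$ with $T_\gamma/n\le\delta/2$. By $(*)$, there is a maximising sequence of loops in a fixed rectangle. Cut each loop into $n$ arcs of equal length, and make the above replacements one after another. Far enough in the sequence, the resulting extremals have durations in $[T_\gamma/(2n),\delta]$. By Lemma 1(ii), a subsequence converges to a loop of length $T_\gamma$.

Now take any loop of length $T_\gamma$ and extend it $\gamma$-periodically. Every sufficiently short subarc is part of a loop of length $T_\gamma$. By the equality case of Lemma 2, it is an extremal. The velocity of an extremal determines its lift, so the whole curve is an extremal whose lift lies in $S_\gamma$.

Compactness modulo $\Gamma$ follows from $(*)$ and Lemma 1(ii). ∎

**Lemma 4.** *If $\kappa\le0$, then $\pi(S_\gamma)=\Omega$, and each point of $S_\gamma$ lies on a smooth local section of $\pi$ contained in $S_\gamma$.*

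*Proof.* Put $R=h-\nu f$. From (2) and (3),
$$[R,f]=\mu f+\kappa g,\qquad [R,g]=(\mathrm L_g\nu-1)f-\mu g.$$
Thus the flow $\chi_s$ of $R$ preserves $\operatorname{span}\{f,g\}$. For $p\in S_\gamma$, set $P(s,t)=\chi_s\varphi_tp$ and write $\partial_tP=Af+Bg$. At $s=0$, we have $A=1$ and $B=0$. The two brackets give
$$\partial_sB=\mu B-\kappa A,\qquad \partial_sA=B-\partial_t(\nu\circ P). \tag{8}$$

For small $|s|$, we have $A>0$. Then $\pi P(s,\cdot)$, restricted to $[0,T_\gamma]$, is a loop of length $\ell(s)=\int_0^{T_\gamma}A\,dt$. Since $\kappa\le0$, the first equation in (8) gives $sB\ge0$. Since $\nu\circ P$ is periodic in $t$, the second gives
$$\ell'(s)=\int_0^{T_\gamma}B\,dt .$$
But $\ell(s)\le T_\gamma=\ell(0)$. Hence $B\equiv0$ and $\ell(s)=T_\gamma$ for small $|s|$, and so $P(s,t)\in S_\gamma$.

The map $\pi\circ P$ is a local diffeomorphism at the origin. This provides the local section and shows that $\pi(S_\gamma)$ is open. By Lemma 3, it is also non-empty and closed in $\Omega$. ∎

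**Proposition 4.** *If $\kappa\le0$, then there is no periodic spacelike lozenge.*

*Proof.* By Lemma 4, a loop of length $T_\gamma$ would start from every point of the lozenge. However, the loops starting near a corner are arbitrarily short. ∎

### 3.3. Product flows

Assume that the control flow is product. Let $\mathcal S$ be the set of smooth $\Lambda$-invariant sections of $\pi$ that are tangent to $\operatorname{span}\{f,h\}$. We identify a section with its image. The exchange and iteration arguments in the next proof follow those used for geodesics on tori [15].

**Lemma 5.** *If $\kappa$ is one-signed, then $S_\gamma\in\mathcal S$ for every future-directed $\gamma\in\Lambda$.*

*Proof.* The set $S_\gamma$ is invariant under $\Lambda$ and under $\varphi_t$. We first show that it is a smooth section.

*Case $\kappa\le0$.* By Lemma 4, it suffices to show that $\pi$ is injective on $S_\gamma$. Two distinct points over $x$ would give two longest loops from $x$ to $\gamma x$, which are graphs $z=z_1(y)$ and $z=z_2(y)$. The difference $z_1-z_2$ vanishes at both ends, with non-zero derivatives of the same sign. It therefore vanishes in between.

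Exchange the two loops at such an intersection. The new loops have total length $2T_\gamma$, so both are longest. Their periodic extensions have corners, which contradicts Lemma 3.

*Case $\kappa\ge0$.* Every map $E$ is injective on $\{t>0\}$. Indeed, suppose that $E(t_1,w_1)=E(t_2,w_2)$ with $t_1\le t_2$. Neither coordinate decreases from $E(t_1,w_2)$ to $E(t_2,w_2)$. If $w_1\ne w_2$, then by (7) one coordinate strictly decreases from $E(t_1,w_2)$ to $E(t_1,w_1)$. Hence $w_1=w_2$, and then $t_1=t_2$.

Apply Lemma 2 with $\delta$ larger than the bound of Lemma 1(i). It follows that the endpoints of any timelike curve are joined by a unique extremal, and that this extremal is a longest timelike curve between them.

Let $p(x)\in\pi^{-1}(x)$ and $D(x)$ be the initial point and the duration of the extremal from $x$ to $\gamma x$. They are smooth by (7), and $D$ is $\Lambda$-invariant. Consider the second section $q(x)=\gamma^{-1}\varphi_{D(x)}p(x)$.

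The 1-form $\alpha$ defined by $\alpha(f)=1$ and $\alpha(g)=\alpha(h)=0$ is preserved by $\varphi_t$. Therefore
$$q^*\alpha=p^*\alpha+dD .$$
Evaluating on $\pi_*f(p(x))$ and using (5), we find that $q(x)=p(x)$ at every critical point of $D$.

Let $x_0$ be a minimum point of $D$. Its extremal passes through every $\gamma^nx_0$, at time $nD(x_0)$. Let $x$ be the initial point of a longest loop. For some fixed $k$, there are timelike curves from $x_0$ to $\gamma^kx$ and from $x$ to $\gamma^kx_0$. Concatenate the first curve, $n$ translates of the loop, and a translate of the second curve. Comparison with the extremal gives
$$(n+2k)D(x_0)\ge nT_\gamma\qquad\text{for all }n.$$
Hence $D\equiv T_\gamma$, and $S_\gamma=p(\mathcal X)$.

*Tangency.* In both cases, take a non-zero vector tangent to $S_\gamma$ and to $\operatorname{span}\{g,h\}$, and transport it as in (6). The function $J$ never vanishes, because $S_\gamma$ is transverse to $g$. It is periodic, because $\varphi_{T_\gamma}=\gamma$ on $S_\gamma$. Since $J''=\kappa J$, it is convex or concave, and hence constant. The vector is therefore a multiple of $h$. ∎

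**Proposition 5.** *If the control flow is product and $\kappa$ is one-signed, then $\kappa\equiv0$.*

*Proof.* On a member of $\mathcal S$, the bracket $[f,h]=-\kappa g$ is tangent to that member, so $\kappa=0$ there. We show that the members of $\mathcal S$ cover $\widetilde{\mathcal M}$.

By Lemma 5, $\mathcal S$ is non-empty. In $\widetilde{\mathcal M}/\Lambda\cong\mathbb T^2\times\mathbb R$, its members are the global solutions of a smooth total differential equation $dw=\vartheta(x,w)$. Hence distinct members are disjoint, $\mathcal S$ is totally ordered, and bounded monotone limits of members are members.

The quotient $\mathbb Z$ of the deck group preserves $\mathcal S$ and its order, and it acts properly on $\mathbb T^2\times\mathbb R$. So $\mathcal S$ is unbounded in both directions. If some point lay on no member, there would therefore be two members $S_-<S_+$ with no member strictly between them.

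On $S_-$, the fields $f$ and $h$ commute and are complete. They define global coordinates $(x_1,x_2)$ on $\mathcal X$ in which they project to $\partial_{x_1}$ and $\partial_{x_2}$, and in which $\Lambda$ is a lattice of translations.

For $S\in\mathcal S$, let $f_S$ be the projection of $f|_S$. Its first component is positive, and its slope increases strictly with $S$, because $F$ turns monotonically. The slope is zero for $S_-$. By compactness, it is at least some $c>0$ for $S_+$.

Choose a translation $\gamma=(\gamma_1,\gamma_2)\in\Lambda$ with $0<\gamma_2<c\gamma_1$. Its direction lies everywhere between $f_{S_-}$ and $f_{S_+}$, so $\gamma$ is future-directed. The orbits of $f_{S_\gamma}$ join $x$ to $\gamma x$. If $S_\gamma\le S_-$, this forces $\gamma_2\le0$. If $S_\gamma\ge S_+$, it forces $\gamma_2\ge c\gamma_1$. Both are false, which is the desired contradiction. ∎

*Proof of Theorem 1.* By Propositions 3 and 4, the inequality $\kappa\ge0$ excludes periodic timelike lozenges, and $\kappa\le0$ excludes periodic spacelike lozenges. By (F3), the control flow is $\mathbb R$-covered.

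If $\kappa\equiv0$, both kinds are excluded, so the flow is product. The system is then locally trivialisable by Proposition 1. If $\kappa\not\equiv0$, the flow is not product by Proposition 5. It is therefore skew, and its lozenges are of the kind that was not excluded. ∎

## 4. Construction of systems with curvature of one sign

We now show that Theorem 1 gives the only restrictions on the orbit equivalence class of the control flow.

**Theorem 2 (Realisation).** *Let $X$ be a smooth Anosov field on a closed connected 3-manifold, with $E^u$ and $E^s$ orientable.*

*(i) If its flow is product, then it is orbit equivalent to the control flow of a locally trivialisable system of hyperbolic type.*

*(ii) If its flow is skew, then it is orbit equivalent to the control flow of a system of hyperbolic type with $\kappa>0$ everywhere, and also to that of a system of hyperbolic type with $\kappa<0$ everywhere.*

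Together, the two theorems say that *an Anosov flow with orientable $E^u$ and $E^s$ is $\mathbb R$-covered if and only if it is orbit equivalent to the control flow of a system of hyperbolic type with one-signed curvature*.

They also show that a closed 3-manifold carries a system of hyperbolic type with $\kappa>0$ if and only if it carries one with $\kappa<0$. The skew flows of Foulon and Hasselblatt [13], lifted to a finite cover if necessary, give such systems on hyperbolic 3-manifolds.

In this section, $\psi_t$ is the flow of $X$. Fix orientations of $E^u$ and $E^s$, with positive unit vectors $e^u$ and $e^s$. A smooth 1-form is *positive* if it annihilates $X$ and is positive on both $e^u$ and $e^s$. Positive forms exist, by a partition of unity.

The first lemma is a version of the converse part of Hozoori's theorem [16]. We need a formula that is linear in $\alpha_0$.

**Lemma 6.** *Let $\alpha_0$ be positive. For large $T$, the form*
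$$\alpha=\int_{-T}^T(T-|t|)\,\psi_t^*\alpha_0\,dt$$
*is contact. If $f$ is its Reeb field, then $(f,X)$ is a semi-canonical pair of hyperbolic type. Modulo $X$, the bases $(f,[X,f])$ and $(e^u,e^s)$ have the same orientation.*

*Proof.* Integration by parts gives
$$\beta:=\mathrm L_X\alpha=\int_{-T}^T\operatorname{sgn}(t)\,\psi_t^*\alpha_0\,dt,\qquad \mathrm L_X\beta=\psi_T^*\alpha_0+\psi_{-T}^*\alpha_0-2\alpha_0 .$$
By hyperbolicity, for large $T$, the signs of $\alpha$, $\beta$, $\mathrm L_X\beta$ on $(e^u,e^s)$ are $(+,+)$, $(+,-)$, $(+,+)$, respectively. Thus $\iota_X(\alpha\wedge d\alpha)=-\alpha\wedge\beta\ne0$, and $\alpha$ is contact.

The Reeb field satisfies $\alpha(f)=1$ and $\beta(f)=0$. Its components along $(e^u,e^s)$ are therefore positive, so $\lambda:=(\mathrm L_X\beta)(f)>0$. Put $h=[X,f]$. Differentiating along $X$, we obtain
$$\alpha(h)=0,\qquad\beta(h)=-\lambda,\qquad\alpha([X,h])=\lambda .$$
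These identities give (A1), (A2) and $\lambda_1=\lambda>0$. They also show that the components of $h$ have signs $(-,+)$, which proves the statement on orientations. Finally, $f$ preserves $\ker\alpha=\operatorname{span}\{X,h\}$, so $k_3=0$. ∎

By (1), the curvature is $k_1$ plus terms involving $k_2$. The next lemma makes those terms negligible.

**Lemma 7.** *Let $(f,g)$ be a semi-canonical pair of hyperbolic type on $\mathcal M$, with $k_1$ nowhere zero. A smooth path of pairs of hyperbolic type joins it to a pair whose curvature is nowhere zero and has the sign of $k_1$.*

*Proof.* Define $\alpha$ by $\alpha(f)=1$ and $\alpha(g)=\alpha([g,f])=0$. Then $\iota_fd\alpha=0$ and $d\alpha(g,[g,f])=-\lambda_1$. Put $v=f/\lambda_1$. The first identity in (1) gives
$$[v,[v,g]]\equiv Kg\pmod f,\qquad K=k_1/\lambda_1^2 . \tag{9}$$

Let $\theta_t$ be the flow of $v$, and let $m_0=\alpha(v)=1/\lambda_1$. Choose a smooth compactly supported function $\omega\ge0$ with integral 1. For large $T$, define
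$$m=\int\omega(t)\,m_0\circ\theta_{Tt}\,dt,\qquad \rho=\int\omega(t)\int_0^{Tt}m_0\circ\theta_{t'}\,dt'\,dt .$$
Then $\mathrm L_v\rho=m-m_0$ and $\min m_0\le m\le\max m_0$. Moreover, $\mathrm L_v^jm=O(T^{-j})$ uniformly, for $j=1,2$.

For $s\in[0,1]$, set
$$\alpha_s=\alpha+s\,d\rho,\qquad f_s=\frac{v}{(1-s)m_0+sm},\qquad g_s=g-\alpha_s(g)f_s .$$
The form $\alpha_s$ is contact, with Reeb field $f_s$. The fields $g_s$ and $[g_s,f_s]$ lie in its kernel. Modulo $f$, they equal $g$ and a positive multiple of $[g,f]$. Hence $(f_s,g_s)$ satisfies (A1), and its function $\lambda_1$ equals $-d\alpha(g_s,[g_s,f_s])>0$. It is thus a semi-canonical pair of hyperbolic type.

For $s=1$, equation (9) yields
$$[f_1,[f_1,g_1]]=\frac K{m^2}\,g_1+\frac{\mathrm L_vm}{m^2}\,[g_1,f_1],$$
since the two sides agree modulo $f$ and both lie in $\ker\alpha_1$. By (1), the curvature of $(f_1,g_1)$ is $K/m^2+O(T^{-2})$. For large $T$, it has the sign of $k_1$. ∎

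*Proof of Theorem 2.* (i) Since $E^u$ and $E^s$ are orientable, the suspended automorphism has positive eigenvalues. The corresponding quotient of $(T)$ is the required system.

(ii) By (F4), we may assume that $X$ is the Reeb field of a contact form $\eta$. The bundles $E^u$ and $E^s$ remain orientable, because orbit equivalences preserve the weak foliations. Orient them so that $d\eta(e^u,e^s)$ has the sign that we want for $\kappa$.

Lemma 8 in Appendix A provides a positive form $\alpha_0$ with $\eta\wedge d\alpha_0=0$. Let $\alpha$ and $f$ be given by Lemma 6. Since $\psi_t$ preserves $\eta$, we still have $\eta\wedge d\alpha=0$. Contracting with $f$ gives $\eta(f)=0$, and hence $\eta(h)=0$ for $h=[X,f]$.

Apply $\eta$ to the identity $-[f,h]=k_1X+k_2h$. We get
$$k_1=-\eta([f,h])=d\eta(f,h).$$
By Lemma 6, this function is nowhere zero and has the chosen sign. Lemma 7 now gives a system whose curvature has that sign everywhere. Along the path, all the control fields are Anosov by Proposition 2. By structural stability, they are all orbit equivalent to $X$. ∎

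## 5. Conclusions and Perspectives

For systems of hyperbolic type on closed 3-manifolds, the sign of the control curvature detects the Barbot–Fenley type of the control flow. Among systems with one-signed curvature, the locally trivialisable ones are exactly those with a product control flow. The others have skew control flows, and every skew flow with orientable invariant bundles occurs with both strict signs.

Several questions remain. Apart from Proposition 1, we have not treated $\varepsilon=-1$, for which there is no comparable structure theory of the control flow. We have also prescribed only the sign of $\kappa$. It would be interesting to know which skew flows are realised with constant negative curvature, and how close to constant the curvature can be made for the others.

## References

[1] A. Agrachev, R. Gamkrelidze, *Feedback-invariant optimal control theory and differential geometry, I. Regular extremals*, J. Dynam. Control Systems 3 (1997).

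[2] H. Akbar-Zadeh, *Sur les espaces de Finsler à courbures sectionnelles constantes*, Acad. Roy. Belg. Bull. Cl. Sci. 74 (1988).

[3] T. Barbot, *Caractérisation des flots d'Anosov en dimension 3 par leurs feuilletages faibles*, Ergodic Theory Dynam. Systems 15 (1995).

[4] T. Barthelmé, *A Smörgåsbord of (bi)contact structures, Reeb flows and pseudo-Anosov flows*, arXiv:2502.07716.

[5] T. Barthelmé, K. Mann, *Pseudo-Anosov Flows: A Plane Approach*, arXiv:2509.15375.

[6] J. Bowden, T. Massoni, *Topological invariance of Liouville structures for taut foliations and Anosov flows*, arXiv:2510.15325.

[7] R. Bryant, *Finsler structures on the 2-sphere satisfying K = 1*, Contemp. Math. 196 (1996).

[8] C. Doering, *Persistently transitive vector fields on three-dimensional manifolds*, Pitman Res. Notes Math. Ser. 160 (1987).

[9] S. Fenley, *Anosov flows in 3-manifolds*, Ann. of Math. 139 (1994).

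[10] S. Fenley, *The structure of branching in Anosov flows of 3-manifolds*, Comment. Math. Helv. 73 (1998).

[11] B. Ferreira, M. Miranda, A. Vicente, *Canonical frames in contact 3-manifolds and applications*, arXiv:2603.30027.

[12] T. Fisher, B. Hasselblatt, *Hyperbolic Flows*, European Mathematical Society, 2019.

[13] P. Foulon, B. Hasselblatt, *Contact Anosov flows on hyperbolic 3-manifolds*, Geom. Topol. 17 (2013).

[14] G. Galloway, *Closed timelike geodesics*, Trans. Amer. Math. Soc. 285 (1984).

[15] G. Hedlund, *Geodesics on a two-dimensional Riemannian manifold with periodic coefficients*, Ann. of Math. 33 (1932).

[16] S. Hozoori, *Strongly adapted contact geometry of Anosov 3-flows*, arXiv:2410.21208.

[17] T. Marty, *Skewed Anosov flows are orbit equivalent to Reeb-Anosov flows in dimension 3*, arXiv:2301.00842.

[18] J. Plante, *Anosov flows, transversely affine foliations, and a conjecture of Verjovsky*, J. London Math. Soc. 23 (1981).

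[19] T. Schmoderer, W. Respondek, *Trivialisable control-affine systems revisited*, arXiv preprint (2023).

[20] U. Serres, *Control systems of zero curvature are not necessarily trivializable*, arXiv preprint (2009).

## Appendix A. Technical lemma for the proof of Theorem 2

**Lemma 8.** *Let $X$ be an Anosov field on $\mathcal M$ that is the Reeb field of a contact form $\eta$. For any orientations of $E^u$ and $E^s$, there is a positive form $\alpha_0$ with $\eta\wedge d\alpha_0=0$.*

*Proof.* Put $\mathrm{vol}=\eta\wedge d\eta$. If a 1-form $\zeta$ annihilates $X$, then $d\eta\wedge\zeta=0$, and so
$$\eta\wedge d\zeta=-d(\eta\wedge\zeta). \tag{10}$$

*Step 1: a linear equation.* Let $0<\epsilon<1$, and let $\phi$ be a smooth function with $\int\phi\,\mathrm{vol}=0$. We claim that there is a smooth 1-form $\zeta$ such that
$$\zeta(X)=0,\qquad\eta\wedge d\zeta=\phi\,\mathrm{vol},\qquad\|\zeta\|_{C^0}\le C_\epsilon\|\phi\|_{C^\epsilon},$$
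where $C^\epsilon$ is the Hölder norm and $C_\epsilon$ does not depend on $\phi$.

Solve the Poisson equation for a Riemannian metric with volume form $\mathrm{vol}$. By the Schauder estimates, we obtain a smooth 2-form $\sigma$ with $d\sigma=\phi\,\mathrm{vol}$ and $\|\sigma\|_{C^1}\le C'_\epsilon\|\phi\|_{C^\epsilon}$. Write $\sigma=k\,d\eta+\eta\wedge\vartheta$ with $\vartheta(X)=0$, and put
$$\zeta=-\vartheta-dk+(\mathrm L_Xk)\,\eta .$$
Then $\zeta(X)=0$ and $\sigma-d(k\eta)=-\eta\wedge\zeta$. The claim follows from (10).

*Step 2: amplification.* Take any positive form $\beta$, and write $\eta\wedge d\beta=\phi\,\mathrm{vol}$. By (10), $\phi$ has zero mean. Set
$$\beta_T=\psi_T^*\beta+\psi_{-T}^*\beta .$$
By hyperbolicity, $\beta_T(e^u)$ and $\beta_T(e^s)$ are both at least $c\,e^{cT}$, for some $c>0$. Since the flow preserves $\eta$,
$$\eta\wedge d\beta_T=\phi_T\,\mathrm{vol},\qquad\phi_T=\phi\circ\psi_T+\phi\circ\psi_{-T}.$$

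The functions $\phi_T$ are uniformly bounded, and $\|\phi_T\|_{C^1}\le Ce^{CT}$ for some $C$. By interpolation, $\|\phi_T\|_{C^\epsilon}=O(e^{\epsilon CT})$.

Fix $\epsilon$ with $\epsilon C<c$, and let $\zeta_T$ be the form given by Step 1 for $\phi_T$. Then $\|\zeta_T\|_{C^0}=o(e^{cT})$. For large $T$, the form $\alpha_0=\beta_T-\zeta_T$ is therefore positive, and it satisfies $\eta\wedge d\alpha_0=0$. ∎
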